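# The Power Envelope of Dynamic A/B Testing at Weak Signals: A Smoothness Threshold at $d/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switchback experiments change the policy within a day to cancel correlated noise, and rely on a Markov model to undo the resulting carryover. We determine how much asymptotic power this can gain. We consider $n$ independent days of fixed length, states on the $d$-dimensional torus, arbitrary bounded transition densities, and reward and value functions of Sobolev smoothness $\gamma$. Tests must control the type-I error uniformly over every bounded subset of this model. Power is measured at $n^{-1/2}$ perturbations of a smooth A/A environment with correlated Gaussian reward noise. We find the exact power envelope over all adaptive designs and all tests. If $\gamma\le d/4$, no experiment beats one that keeps a single policy for each whole day. If $\gamma>d/4$, the envelope solves an explicit design problem and is strictly higher when the noise is positively correlated. Given the noise covariance, it is attained by a procedure that fits no value function or density ratio. The procedure (i) expresses the carryover bias as an imbalance between switches, (ii) cancels the imbalance with a two-armed bandit sign rule, and (iii) checks the remainder on a pilot sample.

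## 1. Introduction

This paper asks how powerful an A/B test can be when a policy affects future outcomes as well as present ones.

The motivating application is order dispatch on a ride-sharing platform, as described by Wang et al. (2025). Each day is divided into $T$ intervals. In each interval the platform observes a market state, applies one of two policies, and records its revenue. Days are treated as independent, states as Markov, and revenue errors may be correlated within a day. Wang et al. alternate the policies and construct double reinforcement learning (DRL) pseudo-outcomes. They then seek extra power from a two-armed bandit statistic, in which a running sum determines the sign of the next pseudo-outcome.

Their work leaves three questions. First, experiments are short and signals are weak, so one wants to know the largest power that any design and test can reach. Second, frequent switching cancels correlated noise but creates carryover bias. Removing this bias uses the Markov property, and with continuous states it is unclear when that can be done reliably. Third, DRL theory requires accurate estimates of density ratios, which depend on market dynamics that are poorly understood.

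### 1.1 Related works

The two-armed bandit statistic is due to Chen, Yan and Zhang (2023). DRL is due to Kallus and Uehara (2020). It is efficient for a given design in a Markov decision process (MDP), under rate conditions on the estimated value functions and density ratios. Farias et al. (2022) correct the naive estimator using estimated action values.

Work on design falls into three groups.

1. Glynn, Johari and Rasouli (2020) find optimal adaptive designs for finite Markov chains with conditionally independent rewards. Li et al. (2023) study optimal allocation in finite-horizon decision processes.
2. Wen et al. (2025) is the closest work. They compare periodic switchbacks with whole-day designs for several estimators, and show that switching reduces mean squared error when carryover is weak and errors are positively correlated. They do not bound the performance of arbitrary designs and tests. Wu et al. (2026) search numerically over history-dependent designs.
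3. Bojinov, Simchi-Levi and Zhao (2023) and Hu and Wager (2022) control carryover through finite memory or mixing, without using observed states.

Our arguments also draw on inference under low smoothness. Robins et al. (2009) show that root-$n$ estimation of treatment-effect functionals requires the *average* smoothness of two nuisance functions to reach $d/4$. With one of them unrestricted, the other needs $d/2$. Armstrong and Kolesár (2021) obtain the threshold $d/2$ for intervals that are valid conditionally on covariates and treatments. Our threshold is $d/4$ with unrestricted dynamics, because we demand validity throughout the model but optimal power only at weak signals.

Several tools are borrowed. Checking a bias by an unbiased estimate of a squared norm follows Robins and van der Vaart (2006) and Liu, Mukherjee and Robins (2020). Hiding a perturbation in many small cells follows Robins and Ritov (1997) and Ingster and Suslina (2003). Lemma 1 is a version of the theorem of Elfving (1952). Assigning treatments against a running imbalance goes back to Efron (1971).

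### 1.2 Contributions

The following results hold in the model of Section 2, with $T$ and $d$ fixed and $n\to\infty$.

- We find the exact power envelope at weak signals around smooth Gaussian A/A environments, for every positive definite noise covariance (Theorem 1). The upper bound covers designs that adapt to all past states and outcomes.
- The envelope takes one value for $\gamma>d/4$ and another for $\gamma\le d/4$. In the second case, the Markov property brings no gain over whole-day assignment.
- Given the noise covariance, an explicit procedure attains the envelope (Theorem 2). Its level is uniform over classes with no overlap, mixing or smoothness condition on the transitions. Its sign rule acts on the imbalance that causes the bias, where that of Wang et al. acts on the test statistic.

### 1.3 Paper organization

Section 2 states the model and the envelope. Section 3 constructs the test. Section 4 evaluates the envelope in examples, and Section 5 concludes. All proofs are in the Supplementary Materials.

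## 2. The limits of A/B testing in dynamic settings

### 2.1 Testing hypotheses

A day produces $(X_t,A_t,Y_t)_{t\le T}$, where $T\ge2$. The state $X_t$ lies in the torus $[0,1)^d$. The arm $A_t$ is $1$ for the new policy and $-1$ for the control, and $Y_t$ is the outcome.

An *environment* $P$ specifies the law of $X_1$ and the law of $(Y_t,X_{t+1})$ given the day's history and $A_t$. Each of the $n$ days is a fresh run of $P$. A *design* selects each arm using everything observed so far and external randomization. An *experiment* is a design together with a possibly randomized test $\phi_n$.

**Assumption 1 (Markov assumption).** There are densities $p_0$ and $p_t^a(\cdot\mid x)$, all bounded by $M$, and functions $r_t^a$, such that the following holds whenever each $A_t$ is a function of $X_1,\dots,X_t$. The initial state has density $p_0$. Given $X_1,\dots,X_t$, the state $X_{t+1}$ has density $p_t^{A_t}(\cdot\mid X_t)$ and $Y_t$ has mean $r_t^{A_t}(X_t)$. Moreover, $\mathbb EY_t^4\le M$.

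As in Wang et al. (2025), past outcomes are not conditioned on, so reward errors may be correlated. Define the value functions by $V_{T+1}^a=0$ and
$$V_t^a(x)=r_t^a(x)+\int V_{t+1}^a(x')p_t^a(x'\mid x)\,dx',$$
with no integral when $t=T$. The average treatment effect and the hypotheses are
$$\mu(P)=\frac1T\int (V_1^{1}-V_1^{-1})\,p_0,\qquad \mathcal H_0:\mu\le0\quad\text{v.s.}\quad\mathcal H_1:\mu>0 .$$

Let $e_1,e_2,\dots$ be the real trigonometric basis, ordered by frequency. Then $|e_j|\le\sqrt2$ and $|\nabla e_j|\le Cj^{1/d}$. Write $\|g\|$ for the $L^2$ norm, and define the Sobolev norm by $\|g\|_\gamma^2=\sum_j j^{2\gamma/d}(\int ge_j)^2$.

**Assumption 2 (Smoothness).** $\|r_t^a\|_\gamma\le M$ and $\|V_t^a\|_\gamma\le M$ for all $t$ and $a$.

Let $\mathcal P(\gamma,M)$ be the class of environments satisfying both assumptions. Fix $\alpha\in(0,1/2)$, and let $z$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. A sequence of experiments is **$\gamma$-honest** if, for every $M$,
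$$\limsup_n\ \sup\{\mathbb E_P\phi_n:\ P\in\mathcal P(\gamma,M),\ \mu(P)\le0\}\le\alpha .$$

### 2.2 Weak signals

Call an environment *Gaussian* if its states follow Markov transitions and $Y_t=r_t^{A_t}(X_t)+\eta_t$. Here $\eta\sim N(0,\Sigma)$ is independent of the randomness driving the states, and $\Sigma$ is positive definite.

An *A/A environment* $P_\circ$ is a Gaussian environment whose rewards $r_t$ and transitions $p_t$ do not depend on the arm. We require $r_t,p_t,p_0$ to be infinitely differentiable and the densities to be positive. With $V_t$ its value function, put
$$\xi_t(x,x')=V_{t+1}(x')-\int V_{t+1}\,p_t(\cdot\mid x),\qquad v=\sum_{t<T}\mathbb E_\circ\,\xi_t(X_t,X_{t+1})^2 .$$

A *weak signal* at $P_\circ$ is a sequence $P_n$ of Gaussian environments with the same $p_0$ and $\Sigma$, and with
$$r_t^a=r_t+n^{-1/2}u_t^a,\qquad p_t^a=p_t\,(1+n^{-1/2}g_t^a).$$
The functions $u_t^a(x)$ and $g_t^a(x,x')$ are infinitely differentiable, and $\int g_t^ap_t\,dx'=0$. Both direct and carryover effects are therefore allowed. As shown in Section A1.1, $\sqrt n\,\mu(P_n)$ converges to a limit $\Delta$.

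### 2.3 The power envelope

A **plan** is a distribution of a pair $(A,w)\in\{-1,1\}^T\times\mathbb R^T$, giving a day's arms and bounded weights for its outcomes. We require that $(-A,-w)$ have the same law as $(A,w)$, and that $\mathbb E A_tw_t=1$ for every $t$.

The *whole-day plan* is $A=w=\pm\mathbf 1$. The *alternating plan* is $A=w=\pm(1,-1,1,\dots)$.

Write $\circ$ for the entrywise product, and define
$$\|u\|_*^2=\max_{s\in\{-1,1\}^T}(s\circ u)^\top\Sigma^{-1}(s\circ u),\qquad \nu(\Sigma)=\max_{u\ne0}\frac{(\mathbf 1^\top u)^2}{\|u\|_*^2}.$$

**Lemma 1.** The minimum of $\mathbb E\,w^\top\Sigma w$ over plans is $\nu(\Sigma)$. It is attained by a plan with $w^\top\Sigma w\le\nu(\Sigma)$ almost surely. Moreover,
$$T\lambda_{\min}(\Sigma)\le\nu(\Sigma)\le\min_{s\in\{-1,1\}^T} s^\top\Sigma s\le\operatorname{tr}\Sigma .$$

**Theorem 1.** Fix $\gamma>0$ and an A/A environment $P_\circ$. Let
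$$\sigma_\gamma^2=\frac4{T^2}\times\begin{cases}v+\nu(\Sigma),&\gamma>d/4,\\[2pt] v+\mathbf 1^\top\Sigma\mathbf 1,&\gamma\le d/4.\end{cases}$$

(i) **Upper bound.** For every $\gamma$-honest sequence of experiments and every weak signal at $P_\circ$ with $\Delta>0$,
$$\limsup_n\mathbb E_{P_n}\phi_n\le\Phi(\Delta/\sigma_\gamma-z).$$

(ii) **Attainability.** There is a $\gamma$-honest sequence of experiments whose power converges to this bound at every such weak signal. It depends on $P_\circ$ only through $\Sigma$. For $\gamma\le d/4$, it never switches within a day and does not use $\Sigma$.

By Lemma 1, the two values of $\sigma_\gamma$ differ whenever the off-diagonal entries of $\Sigma$ have a positive sum.

Part (i) covers every honest test, including any honest version of the bandit tests of Wang et al. (2025). It also limits what nuisance estimation can achieve. If a switchback DRL test has more asymptotic power than the whole-day bound at even one weak signal, then it is not $(d/4)$-honest, whichever learners it uses.

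The threshold arises as follows. The fine detail of the state can record the first arm of the day, and this record can affect every later reward. The effect cannot be cancelled by switching. It cannot be detected either, if it is spread over many more than $n^2$ cells, because then no cell is visited twice. A function of height $n^{-1/2}$ that oscillates over $n^2$ cells has $\gamma$-norm of order $n^{-1/2+2\gamma/d}$. This is bounded exactly when $\gamma\le d/4$.

## 3. Attaining the envelope

### 3.1 Carryover bias as an imbalance

Set $A_0=0$. We keep $3T$ *accounts* $\iota=(t,a)$, where $t\le T$ and $a\in\{-1,0,1\}$. Each day makes a *charge* $q_\iota$ to each account, and each account has an associated function $h_\iota$:
$$q_{(t,0)}=A_t-A_{t-1},\qquad h_{(t,0)}=\tfrac12(V_t^1+V_t^{-1}),$$
$$q_{(t,a)}=(w_t-A_t)\,\mathbb I(A_t=a),\qquad h_{(t,a)}=r_t^a\qquad(a=\pm1).$$
The charges are observed, while the functions are unknown.

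Write $\eta_t=Y_t-r_t^{A_t}(X_t)$ and $\varepsilon_t=V_{t+1}^{A_t}(X_{t+1})-\int V_{t+1}^{A_t}p_t^{A_t}(\cdot\mid X_t)$, with $\varepsilon_T=0$. The next identity is a form of the usual Bellman telescoping argument.

**Lemma 2.** On every day,
$$\sum_t w_tY_t=\tfrac12(V_1^1-V_1^{-1})(X_1)+\sum_t(A_t\varepsilon_t+w_t\eta_t)+\sum_{\iota=(t,a)}q_\iota\,h_\iota(X_t).\tag{1}$$

The first term has mean $T\mu/2$. Under Assumption 1, the second has mean zero if $(A_t,w_t)$ is determined by the states up to time $t$, earlier days and external randomization. All bias therefore comes from the charges.

In particular, when $w=A$, a switch in one direction cancels a switch in the other direction at the same time and state. This happens whatever the value functions are.

### 3.2 Bias removal via two-armed bandit

Set
$$k=\lceil\log n\rceil,\qquad b=k^{2d+8},\qquad b'=b/k^2,\qquad B=b+3Tb',$$
and divide the torus into $k^d$ equal cubes. A **batch** for a given plan lasts $B$ days.

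On each of the first $b$ days, draw $(A,w)$ independently from the plan. For an account $\iota=(t,a)$ and a cube $c$, the *balance* $S_\iota(c)$ is the sum of $q_\iota$ over those of these days on which $X_t\in c$.

Then devote $b'$ *repayment days* to each account $\iota=(t,a)$. On such a day, toss a fair coin $\zeta\in\{-1,1\}$. By default, use arm $\zeta$ and weight $\zeta$ all day. At time $t$, read the balance $S$ of the cube containing $X_t$ and apply the following rule.

- If $a=0$ and $\zeta S\ge2$, use arm and weight $-\zeta$ from time $t$ onwards. The repayment is $-2\zeta$.
- If $a=\pm1$ and $\zeta=a$, add the repayment $-\operatorname{sign}(S)\min(|S|,2)$ to $w_t$.

Otherwise the repayment is zero. In all cases the repayment is added to the balance.

A repayment day charges its repayment to its own account. It also charges $\zeta$ to account $(1,0)$, and this charge is not entered in any balance. It makes no other charge, so repaying one account never disturbs another balance.

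For each batch, record
$$Z=\sum_{\text{days}}\sum_t w_tY_t,\qquad F_\iota(g)=\sum_{\text{days}}q_\iota\,g(X_t).$$
For the alternating and whole-day plans, $w=A$ throughout. Then $Z$ is simply the total outcome under treatment minus the total under control.

### 3.3 Honest test via a pilot check

Balancing cubes cannot remove an imbalance that occurs inside them. We therefore check the remaining imbalance before using the plan. Suppose $\gamma>d/4$, and set
$$\ell=\lceil\log\log n\rceil,\qquad m=\lceil n^{1/10}\rceil,\qquad J=\lfloor n/(B\ell)\rfloor,\qquad \omega_j=j^{-2\gamma/d}.$$
Write $\langle F,F'\rangle_p=\sum_{j\le p}\omega_jF(e_j)F'(e_j)$. The condition $\gamma>d/4$ says exactly that $\sum_j\omega_j^2<\infty$.

> **Algorithm 1: Balanced switchback test.**
>
> 1. Run $2J$ independent pilot batches of the plan. For each account, let $F_1,\dots,F_{2J}$ be its recorded functionals, and compute
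> $$U=\frac1{J^2B^2}\Big\langle\sum_{i\le J}F_i,\ \sum_{i\le J}F_{J+i}\Big\rangle_{n^2},\qquad R=\frac1{JB^2}\sum_{i\le J}\langle F_i,F_{J+i}\rangle_m^2 .$$
> 2. The plan *passes* if $U\le1/(n\ell^2)$ and $R\le\ell^{-8}$ for every account. If it fails, replace it by the whole-day plan.
> 3. Run $N=\lfloor n/B\rfloor-2J$ new independent batches, with totals $Z_i$. Put $\widetilde Z_i=2Z_i/(T\sqrt B)$.
> 4. Let $\widehat\mu$ be the sample mean of the $\widetilde Z_i$ divided by $\sqrt B$. Let $\widehat\sigma^2$ be their sample variance plus $1/\ell$. Reject if $\sqrt{NB}\,\widehat\mu>z\widehat\sigma$.

The *whole-day test* skips the pilot and applies steps 3 and 4 to the whole-day plan, with $N=\lfloor n/B\rfloor$.

**Theorem 2.** Let $\gamma>d/4$. Apply Algorithm 1 to any sequence of plans with uniformly bounded weights.

(i) **Type-I error control.** For every $M$,
$$\limsup_n\sup_{P\in\mathcal P(\gamma,M)}P\{\sqrt{NB}(\widehat\mu-\mu)>z\widehat\sigma\}\le\alpha .$$
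The same holds with $\mu-\widehat\mu$ in place of $\widehat\mu-\mu$. In particular, the test is $\gamma$-honest.

(ii) **Consistency.** The power tends to one uniformly over $P\in\mathcal P(\gamma,M)$ with $\mu(P)\ge n^{-1/2}(\log n)^{d+5}$.

(iii) **Power at weak signals.** Fix an A/A environment, and suppose $\mathbb E\,w^\top\Sigma w\to\nu'$. At every weak signal, the power tends to $\Phi(\Delta/\sigma-z)$, where $\sigma^2=4(v+\nu')/T^2$.

The whole-day test satisfies (i)–(iii) for every $\gamma>0$, with $\nu'=\mathbf 1^\top\Sigma\mathbf 1$.

**Remark 1.** The design never looks at outcomes, and it does not use $M$. The matrix $\Sigma$ enters only through the choice of plan, so a wrong $\Sigma$ can cost power but cannot invalidate the test.

## 4. Examples

**Day effects.** Let $\Sigma=\sigma_1^2I+\sigma_2^2\mathbf 1\mathbf 1^\top$, with $T$ even. By Lemma 1, the alternating plan is optimal and $\nu=T\sigma_1^2$. Above the threshold, a difference in means therefore attains the envelope without knowledge of $\sigma_1$ or $\sigma_2$. At or below the threshold, the asymptotic variance is larger by the factor
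$$1+\frac{T^2\sigma_2^2}{v+T\sigma_1^2}.$$

**Autoregressive errors.** The simulations of Wang et al. (2025) use $T=24$ and $\Sigma_{st}=1.5\,\mathbb I(s=t)+1.5\cdot2^{-|s-t|}$. Here $\mathbf 1^\top\Sigma\mathbf 1\approx138$. Since $\lambda_{\min}(\Sigma)\ge2$ and the alternating plan gives about $48.67$, we have $48\le\nu\le48.7$. For this covariance, the alternating plan is within $1.5\%$ of the optimal variance.

**Low-dimensional states.** Lipschitz functions on the torus have finite $\|\cdot\|_1$ norm. Lipschitz reward and value functions therefore suffice when $d\le3$. This includes the dimension of the ride-sharing state, which consists of call orders and driver online time.

## 5. Conclusion

We have determined the largest asymptotic power of an honest dynamic A/B test at weak signals around smooth Gaussian A/A environments. With positively correlated noise and unrestricted bounded transition densities, switching within a day raises this power exactly when reward and value functions have Sobolev smoothness above $d/4$.

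The results are asymptotic, and the tuning constants were chosen to simplify the proofs. They are not suitable for an experiment of a few weeks. Under strong carryover we prove validity and consistency, but make no claim of optimal power.

---

# Supplementary Materials

## A1. Theoretical proofs

Throughout, $n$ is sufficiently large, and $C$ and $c_0$ are positive constants that do not depend on $n$. "Smooth" means infinitely differentiable, with each derivative bounded uniformly in $n$.

### A1.1 Preliminary

**Proof of Lemma 1.** For any plan, the Cauchy–Schwarz inequality gives
$$\mathbf 1^\top u=\mathbb E\,w^\top(A\circ u)\le(\mathbb E\,w^\top\Sigma w)^{1/2}\|u\|_* .$$
Hence $\mathbb E\,w^\top\Sigma w\ge\nu$.

Conversely, $\|\cdot\|_*$ is the support function of the compact convex hull of the ellipsoids $\{s\circ w:w^\top\Sigma w\le1\}$, $s\in\{-1,1\}^T$. By the definition of $\nu$, this hull contains $\mathbf 1/\sqrt\nu$. Thus $\mathbf 1=\sum_j\pi_j\,s_j\circ w_j$ for finitely many probabilities $\pi_j$, with $w_j^\top\Sigma w_j\le\nu$. Giving probability $\pi_j/2$ to each of $\pm(s_j,w_j)$ defines the required plan.

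The remaining inequalities follow by taking $u=\mathbf 1$, by using the plans $A=w=\pm s$, and by averaging over $s$. ∎

**Proof of Lemma 2.** We have
$$w_tY_t=w_t\eta_t+(w_t-A_t)r_t^{A_t}(X_t)+A_tr_t^{A_t}(X_t),$$
$$r_t^{A_t}(X_t)=V_t^{A_t}(X_t)-V_{t+1}^{A_t}(X_{t+1})+\varepsilon_t .$$
Also $aV_t^a=a\,h_{(t,0)}+\frac12(V_t^1-V_t^{-1})$ for $a=\pm1$. Substitute these expressions and sum over $t$. The terms $\frac12(V_t^1-V_t^{-1})$ cancel for $t\ge2$, which leaves (1). ∎

**The local effect.** Let $\mathbb E^a$ denote expectation under $P_n$ when arm $a$ is used all day. Telescoping with the value functions of $P_\circ$ gives
$$\mathbb E^a\sum_tY_t-\mathbb E_\circ\sum_tY_t=\sum_t\mathbb E^a\Big[(r_t^a-r_t)(X_t)+\int V_{t+1}(p_t^a-p_t)(\cdot\mid X_t)\Big].$$
The state distributions converge to those of $P_\circ$. Therefore
$$\Delta=\frac1T\sum_t\mathbb E_\circ\big[u_t^1-u_t^{-1}+(g_t^1-g_t^{-1})\xi_t\big],\tag{2}$$
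with $\xi_T=0$. The same calculation applies if $g_t^a$ depends on $n$ and converges uniformly.

**Lemma A1.** Let $P'$ and $P''$ be Gaussian environments, depending on $n$, with the same fixed $\Sigma$ and $p_0$. Suppose their rewards and transitions satisfy
$$r''=r'-n^{-1/2}\rho_t^a(x),\qquad p''=p'\{1-n^{-1/2}g_t^a(x,x')\},$$
where $\rho$ and $g$ are uniformly bounded. Under any sequence of designs, put $\rho_i=(\rho_t^{A_{i,t}}(X_{i,t}))_{t\le T}$ and
$$I_n=\frac1n\sum_{i\le n}\Big\{\rho_i^\top\Sigma^{-1}\rho_i+\sum_{t<T}\int g^2p'\Big\},$$
where each integral is over $x'$ at $(x,a)=(X_{i,t},A_{i,t})$. Then the two laws of the data are mutually contiguous. If $P'(I_n>I)\to0$ for a constant $I>0$, and $\limsup\mathbb E''\phi_n\le\alpha$, then
$$\limsup\mathbb E'\phi_n\le\Phi(\sqrt I-z).$$

*Proof.* The design probabilities cancel from the likelihood ratio. Under $P'$,
$$\log\frac{dP''}{dP'}=-\sum_i\Big\{\frac{\rho_i^\top\Sigma^{-1}\eta_i}{\sqrt n}+\frac{\rho_i^\top\Sigma^{-1}\rho_i}{2n}\Big\}+\sum_{i,\,t<T}\log\Big(1-\frac g{\sqrt n}\Big).$$
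Write $\Sigma=DD^\top$ with $D$ lower triangular. The entries of $D^{-1}\eta_i$ are standard normal innovations, and the $t$th entry of $D^{-1}\rho_i$ is known before $Y_{i,t}$ is observed. Also $\int gp'=0$.

Expand the logarithm and apply the law of large numbers for bounded martingale differences to $g^2-\int g^2p'$. The log likelihood ratio becomes $-\mathcal M_n-I_n/2+o_P(1)$. Here $\mathcal M_n$ is a martingale with predictable variation $I_n$, whose increments have fourth moments $O(n^{-2})$.

Now append $n$ conditionally independent observations. They are $N(0,1)$ under $P'$, and $N(\{(I-I_n)_+/n\}^{1/2},1)$ under $P''$. The total predictable variation becomes $\max(I,I_n)$, which tends to $I$ in probability. By the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3), the augmented log likelihood ratio converges to $N(-I/2,I)$.

Le Cam's first lemma gives mutual contiguity, and the Neyman–Pearson lemma gives the power bound (van der Vaart, 1998, Chapters 6 and 15). Contiguity always holds, because $I$ may be taken to be a deterministic bound on $I_n$. ∎

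We also use the following observation. Suppose that $\int Gp'\,dx'\to\int Gp_t\,dx'$, uniformly in $(x,a)$, for every smooth $G(x,x')$. Then, under $P'$ and any design,
$$\frac1n\sum_i\sum_{t<T}\int\xi_t^2\,p'\longrightarrow v\quad\text{in probability}.\tag{3}$$
Indeed, backward induction over time shows that the conditional mean of a smooth function of $X_{i,t}$, given earlier days, converges uniformly to its mean under $P_\circ$. The law of large numbers for bounded martingale differences then gives (3).

### A1.2 Proof of Theorem 1

Part (ii) follows from Theorem 2 and Lemma 1. We prove part (i) in four steps.

Let $r_t^a$ and $p_t^a$ belong to $P_n$. For $\kappa>0$, define the smooth transition densities
$$\bar p_t^a(x'\mid x)=p_t^a(x'\mid x)\Big[1-\frac{\kappa a}{\sqrt n}\Big\{V_{t+1}(x')-\int V_{t+1}\,p_t^a(\cdot\mid x)\Big\}\Big].$$
The expression in braces converges uniformly to $\xi_t$. Let $\bar P_n$ have these transitions and the rewards of $P_n$. By (2),
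$$\sqrt n\,\mu(\bar P_n)\to\Delta-2\kappa v/T.\tag{4}$$

*Step I: the bound for $\gamma>d/4$.* Scale a maximizer in the definition of $\nu$ so that $\mathbf 1^\top u=\|u\|_*^2=\nu$. Take $P'=P_n$. Let $P''$ have transitions $\bar p_t^a$ and rewards $r_t^a-n^{-1/2}\kappa a u_t$.

This environment is smooth, so it lies in a fixed class $\mathcal P(\gamma,M)$. By (2),
$$\sqrt n\,\mu(P'')\to\Delta-2\kappa(v+\nu)/T .$$
Hence $P''$ is eventually null if $\kappa>T\Delta/\{2(v+\nu)\}$.

For every sequence of arms, $\rho_i^\top\Sigma^{-1}\rho_i\le\kappa^2\nu$. By (3), Lemma A1 applies with any $I>\kappa^2(v+\nu)$. Letting $\kappa$ and $I$ decrease to their lower limits gives $\sqrt I\to\Delta/\sigma_\gamma$, as required.

*Step II: hiding the first arm in the state.* Now let $\gamma\le d/4$. Since $\mathcal P(d/4,M)\subset\mathcal P(\gamma,M)$, it suffices to treat $\gamma=d/4$.

Fix $L\ge1$ and $\epsilon>0$. Divide the torus into $K=\delta^{-d}$ cubes of side $\delta=1/\lceil(Ln^2)^{1/d}\rceil$. Give each cube $c$ a sign $\lambda_c$. With $x^c$ the center of $c$, define
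$$\lambda(x)=\lambda_c\prod_{j\le d}\operatorname{sign}(x_j-x_j^c)\quad\text{for }x\in c,$$
where $\operatorname{sign}(0)=1$. Reflecting each cube in its $d$ central hyperplanes gives
$$\Big|\int G\lambda\Big|\le K^{-1}\sup|\partial_1\cdots\partial_dG|\tag{5}$$
for smooth $G$. To see this, note that the alternating sum of $G$ over the $2^d$ reflections of a point is the integral of $\partial_1\cdots\partial_dG$ over a box of volume at most $\delta^d$.

Choose an infinitely differentiable function on the unit cube with values in $[0,1]$. It should vanish near the faces and central hyperplanes, and equal one outside a set of volume $\epsilon$. Let $\psi$ be its rescaled copy on each small cube. Derivatives of $\psi\lambda$ of order $j$ are then $O(\delta^{-j})$. Define
$$\beta_1^a(x)=a,\qquad\beta_t^a(x)=\psi(x)\lambda(x)\quad(t\ge2).$$

The *marked version* of a smooth transition density $p$ at time $t$ is
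$$\widetilde p(x'\mid x)=p(x'\mid x)\,\frac{1+\beta\lambda(x')}{1+\beta\int\lambda\,p(\cdot\mid x)},\qquad\beta=\beta_t^a(x).$$
Regard $\beta\in[-1,1]$ temporarily as a free variable. By (5), for smooth $G(x,x')$,
$$\int G\widetilde p\,dx'=\int Gp\,dx'+O(1/K).\tag{6}$$
This holds uniformly in $(x,\beta,\lambda)$, and also for every derivative in $(x,\beta)$. Marked densities are bounded by $3\sup p$.

Put $u=\Sigma\mathbf 1$, and define two Gaussian environments.

- $P'_\lambda$ has the marked versions of $p_t^a$ and the rewards $r_t^a$.
- $P''_\lambda$ has the marked versions of $\bar p_t^a$ and the rewards $r_t^a-n^{-1/2}\kappa u_t\beta_t^a$.

Call a day *good* if $\psi(X_t)=1$ for all $t\ge2$. When $\beta=\pm1$, the marked density is supported on $\{\lambda=\beta\}$. Hence, on a good day,
$$\beta_t^{A_t}(X_t)=A_1\quad\text{for every }t.\tag{7}$$
In either environment and under any design, the conditional probability of a bad day, given earlier days, is at most $C\epsilon$. This constant does not depend on $L$ or $\epsilon$.

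*Step III: $P''_\lambda$ is an admissible null.* Let $\bar V_t^a$ be the value functions of $\bar P_n$, which are smooth. We claim that the value functions of $P''_\lambda$ have the form
$$\bar V_t^a(x)+n^{-1/2}G_t^a(x,\beta_t^a(x)),$$
where $G_t^a(x,\beta)$ is smooth uniformly in $\lambda$.

The claim holds at $t=T$. Suppose it holds at $t+1$, and apply the Bellman equation. By (6), the marked integral of $\bar V_{t+1}^a$ differs from its unmarked integral by $O(1/K)$, in every derivative. The marked integral of the bounded function $G_{t+1}^a(x',\psi\lambda(x'))$ is smooth in $(x,\beta)$, because derivatives act only on the kernel. The reward has the required form as well. This proves the claim.

For $t\ge2$, the function $G_t^a(x,\psi\lambda(x))$ is bounded, and its derivatives of order $j$ are $O(\delta^{-j})$. By interpolation between $L^2$ and an integer Sobolev norm, its $(d/4)$-norm is $O(\delta^{-d/4})$. Moreover,
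$$n^{-1/2}\delta^{-d/4}=n^{-1/2}K^{1/4}\le CL^{1/4}.$$
The same estimate applies to the rewards, and at $t=1$ all functions are smooth. Densities and fourth moments are bounded. Thus $P''_\lambda\in\mathcal P(d/4,M)$ for some $M$ that does not depend on $n$ or $\lambda$.

By (6) and backward induction, marking changes the mean of each smooth reward under a constant arm by $O(1/K)$. By (7), the mean of $\beta_t^a(X_t)$ under constant arm $a$ is $a+O(\epsilon)$. Together with (4), these facts give
$$\sqrt n\,\mu(P''_\lambda)=\Delta-\frac{2\kappa}T(v+\mathbf 1^\top\Sigma\mathbf 1)+O(\epsilon)+o(1),$$
uniformly in $\lambda$. Fix $\kappa>T\Delta/\{2(v+\mathbf 1^\top\Sigma\mathbf 1)\}$ and then take $\epsilon$ small. Every $P''_\lambda$ is then null for large $n$.

*Step IV: the bound for $\gamma\le d/4$.* Apply Lemma A1 to $P'_\lambda$ and $P''_\lambda$, along any sequence $\lambda=\lambda_n$.

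By (5), the transition score is $g=\kappa a\xi_t+o(1)$ uniformly. By (6) and (3), its contribution to $I_n$ tends to $\kappa^2v$.

On a good day, (7) gives $\rho_i=\kappa A_{i,1}u$. Therefore
$$\rho_i^\top\Sigma^{-1}\rho_i=\kappa^2\mathbf 1^\top\Sigma\mathbf 1,$$
whatever arms are used later that day. Bad days make bounded contributions, and their proportion is at most $C\epsilon+o_P(1)$. Honesty and Lemma A1 now yield
$$\limsup_n\max_\lambda\mathbb E_{P'_\lambda}\phi_n\le\Phi(\sqrt I-z),\qquad I=\kappa^2(v+\mathbf 1^\top\Sigma\mathbf 1)+C\epsilon .\tag{8}$$

It remains to compare $P'_\lambda$ with $P_n$. Under any design, (5) shows that their likelihood ratio is
$$\{1+O(n/K)\}\prod_{i\le n}\prod_{t<T}\{1+\beta_t^{A_{i,t}}(X_{i,t})\,\lambda(X_{i,t+1})\},$$
uniformly in the data and in $\lambda$.

Let $E$ be the event that the states $X_{i,t}$ with $t\ge2$ lie in distinct cubes. Bounded conditional densities give $P_n(E^c)\le Cn^2/K\le C/L$.

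Fix data in $E$, and average over independent uniform signs $\lambda_c$. The product has average one. To verify this, integrate first over the signs of the cubes containing the $X_{i,T}$, then over those containing the $X_{i,T-1}$, and so on. Consequently,
$$\mathbb E_{P_n}\phi_n\le\{1+o(1)\}\max_\lambda\mathbb E_{P'_\lambda}\phi_n+C/L .$$
Combine this with (8). Let $L\to\infty$, then $\epsilon\to0$, and finally let $\kappa$ decrease to its lower limit. This proves part (i). ∎

### A1.3 Proof of Theorem 2

The proof has four steps. In the first two, all bounds are uniform over $\mathcal P(\gamma,M)$.

*Step I: the pilot controls the bias.* Fix an account and omit its index. For one batch, define
$$f(g)=\frac{\mathbb EF(g)}B,\qquad \Gamma_{jl}=\frac{\mathbb EF(e_j)F(e_l)}B\quad(j,l\le n^2),$$
$$|f|^2=\sum_{j\le n^2}\omega_jf(e_j)^2,\qquad H^2=\sum_{j,l}\omega_j\omega_l\Gamma_{jl}^2 .$$
Charges and state densities are bounded, so $\mathbb EF(g)^2\le CB^2\|g\|^2$. It follows that
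$$\|\Gamma\|_{\rm op}\le CB,\qquad\sum_{j\ge1}f(e_j)^2\le C.\tag{9}$$

The statistic $U$ is the inner product of two independent copies of a random vector. This vector has mean $(\sqrt{\omega_j}f(e_j))_j$, and its covariance matrix is at most $(\sqrt{\omega_j\omega_l}\,\Gamma_{jl})_{j,l}/(JB)$ in the positive semidefinite order. Hence
$$\mathbb EU=|f|^2,\qquad\operatorname{Var}U\le\frac{2H|f|^2}{JB}+\frac{H^2}{(JB)^2}.\tag{10}$$

Next, $\mathbb ER=\sum_{j,l\le m}\omega_j\omega_l\Gamma_{jl}^2$. The Cauchy–Schwarz inequality and (9) give
$$0\le H^2-\mathbb ER\le2\|\Gamma\|_{\rm op}^2\Big(\sum_{j>m}\omega_j^2\sum_l\omega_l^2\Big)^{1/2}=O(n^{-c_0}).$$
Since $|F(e_j)|\le CB$, we also have $\operatorname{Var}R\le CB^4m^4/J=O(n^{-c_0})$. Thus the probability of passing tends to zero uniformly over environments with $H>2\ell^{-4}$.

Suppose instead that $H\le2\ell^{-4}$ and $|f|^2>2/(n\ell^2)$. Then $JB|f|^2\ge\ell^{-3}$. By (10) and Chebyshev's inequality,
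$$P\{U\le1/(n\ell^2)\}\le16/\ell+16/\ell^2 .$$

Call the plan *safe* for $P$ if $|f_\iota|^2\le2/(n\ell^2)$ for every account. We have shown that an unsafe plan passes with probability tending to zero uniformly.

For a safe plan, split the expansion of $f_\iota(h_\iota)$ at $j=n^2$. Lemma 2, Assumption 2 and (9) give
$$\Big|\frac{2\,\mathbb EZ}{TB}-\mu\Big|\le\frac2T\sum_\iota|f_\iota(h_\iota)|\le C\Big(\frac1{\ell\sqrt n}+n^{-2\gamma/d}\Big)\le\frac C{\ell\sqrt n}.\tag{11}$$

For the whole-day plan, the left side of (11) is exactly zero, for every $\gamma>0$. Only account $(1,0)$ is charged. Its functional $F$ depends only on the initial states, the plan draws and the coins. Negating all draws and coins negates $F$ and preserves their joint law with the initial states. Thus $\mathbb EF=0$.

*Step II: type-I error and consistency.* Condition on the pilot. By Step I, we may assume that (11) holds for the selected plan. The $\widetilde Z_i$ are i.i.d., with $\mathbb E\widetilde Z_i^4\le CB^2$ and variance $\tau^2\le CB$. Therefore
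$$\sqrt{NB}(\widehat\mu-\mu)=N^{-1/2}\sum_i(\widetilde Z_i-\mathbb E\widetilde Z_i)+O(1/\ell),$$
$$\widehat\sigma^2=\tau^2+1/\ell+O_P(B/\sqrt N).\tag{12}$$
Since $\widehat\sigma\ge\ell^{-1/2}$, the bias term divided by $\widehat\sigma$ tends to zero.

If $\tau\ge1/\ell$, the Berry–Esseen error for the standardized sum is at most $CB^{3/2}\ell^3/\sqrt N\to0$. Also $\widehat\sigma\ge\tau$ with probability tending to one. If $\tau<1/\ell$, the centered sum divided by $\widehat\sigma$ tends to zero in probability. These two cases prove (i), for both tails.

For (ii), note that $NB/n\to1$. The centered sum and $\widehat\sigma$ are both $O_P(\sqrt B)=O_P(k^{d+4})$, whereas $\sqrt{NB}\mu\ge c_0k^{d+5}$.

*Step III: behavior in an A/A environment.* Under $P_\circ$, the states are independent of the plan draws and coins. Each $X_t$ has a density bounded above and away from zero. Every charge on the first $b$ days has mean zero, by the symmetry of the plan and the condition $\mathbb EA_tw_t=1$.

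Fix an account $(t,a)$ and a cube $c$. By Hoeffding's inequality, its balance after $b$ days is at most $k\sqrt b=k^{d+5}$ in absolute value, except with probability $2e^{-c_0k^2}$.

Repayments never reverse the sign of a balance. Given the initial balance, each repayment day for this account offers an opportunity to repay with probability at least $c_0k^{-d}$, independently of the other days. By a binomial tail bound, there are at least $c_0k^{d+6}$ opportunities, except with probability $e^{-c_0k^2}$.

Write $S^{\rm end}(c)$ for the final balance. Outside these exceptional events, $|S^{\rm end}(c)|<2$ when $a=0$, and $S^{\rm end}(c)=0$ when $a=\pm1$. In all cases $|S^{\rm end}(c)|\le Cb$. When $a=0$, negating the draws and coins negates the balance. It follows that
$$\mathbb ES^{\rm end}(c)^2\le C,\qquad|\mathbb ES^{\rm end}(c)|\le Cb\,e^{-c_0k^2}.\tag{13}$$

For $g\in L^2$, let $\bar g_c=\mathbb E_\circ\{g(X_t)\mid X_t\in c\}$, and let $\Pi g$ equal $\bar g_c$ on $c$. Let $q'$ denote the charges entered in the balances. Then
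$$F(g)=\sum_{\rm days}q'\,(g-\Pi g)(X_t)+\sum_cS^{\rm end}(c)\bar g_c+\mathbb I\{\iota=(1,0)\}\sum_{\text{repayment days}}\zeta\,g(X_1).$$
We bound the three terms separately.

- Given earlier days and the external randomization, $q'$ depends on the day's states only through the cube containing $X_t$. The first sum is therefore a martingale, with second moment at most $CB\|g-\Pi g\|^2$.
- We have $\sum_c\bar g_c^2\le Ck^d\|g\|^2$. By (13), the second term has second moment at most $Ck^{2d}\|g\|^2$.
- The third term has mean zero and second moment at most $Cb'\|g\|^2$.

Combining these bounds with (13) gives
$$\mathbb EF(g)^2\le CB\{\|g-\Pi g\|^2+k^{-2}\|g\|^2\},\qquad|\mathbb EF(g)|\le n^{-2}\|g\|.\tag{14}$$
Here $\|g-\Pi g\|\le C\min(\|g\|,\sup|\nabla g|/k)$. Consequently $|f|\le n^{-2}$, $\|\Gamma\|_{\rm op}\le C$ and $\Gamma_{jj}\le C\min(1,j^{2/d}k^{-2})$.

Using $2\omega_j\omega_l\le\omega_j^2+\omega_l^2$ and splitting the last sum at $j=k^{d/2}$, we obtain
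$$H^2\le\sum_j\omega_j^2(\Gamma^2)_{jj}\le\|\Gamma\|_{\rm op}\sum_j\omega_j^2\Gamma_{jj}\le Ck^{-c_0}.$$
This is smaller than every power of $1/\ell$. By (10), $\mathbb E|U|=o(1/(n\ell^2))$, and $\mathbb ER\le H^2=o(\ell^{-8})$. Markov's inequality shows that the plan passes with probability tending to one.

Finally, sum (1) over a batch. Its first term vanishes under $P_\circ$. The functions $h_\iota$ are smooth, so (14) gives $\mathbb EF_\iota(h_\iota)^2=O(B/k^2)$.

The terms $\sum_t(A_t\varepsilon_t+w_t\eta_t)$ are martingale differences across days. Their variance is $v+\mathbb E\,w^\top\Sigma w$ on each of the first $b$ days, and is bounded on the $o(B)$ repayment days. Thus $\operatorname{Var}(Z)/B\to v+\nu'$. By (12), $\widehat\sigma^2\to\sigma^2$ in probability.

*Step IV: power at weak signals.* By Lemma A1, the laws of the data under $P_n$ and $P_\circ$ are mutually contiguous. Hence, under $P_n$ as well, the plan passes with probability tending to one and $\widehat\sigma^2\to\sigma^2$ in probability.

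The environments $P_n$ lie in a fixed class $\mathcal P(\gamma,M)$. Step I therefore implies that the plan is safe for $P_n$ for all large $n$. By (12), its batch variance $\tau^2$ tends to $\sigma^2>0$. The Berry–Esseen bound in Step II, together with $\sqrt{NB}\,\mu(P_n)\to\Delta$, gives
$$\sqrt{NB}\,\widehat\mu/\widehat\sigma\ \Rightarrow\ N(\Delta/\sigma,1).$$
This proves (iii).

For the whole-day test, the bias is zero and no pilot is needed. Step II, the variance calculation in Step III, and Step IV then apply for every $\gamma>0$. ∎
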